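# On Iterativity and Coincidence of Update Sequences Based on Causal Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiter, Fink, Sabbatini and Tompits proposed conditions under which a sequence of logic program updates can be replaced by a single program (*iterativity*), and under which their update answer sets coincide with dynamic stable models. We give exact answers to both questions for finite propositional programs.

Under the update answer set semantics, every sequence of extended logic programs is equivalent, with respect to all further updates, to one extended logic program over the same atoms. In the worst case this program must be exponentially large. For generalized logic programs over $m\ge4$ atoms, the worst-case number of programs needed is exactly $2$ for update answer sets, $m-1$ for justified updates, and $2^{m-1}+1$ for dynamic stable models and their refinement. If hidden atoms are allowed, these numbers become $1$, $1$ and $2$, and polynomial size suffices. We also characterize the layered dependency graphs that force any two of the four semantics to coincide, and we determine the answer sets of nested update programs.

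## 1 Introduction

### 1.1 Motivation and Context

An agent that maintains its knowledge as a logic program receives a growing sequence of updates. Under *causal rejection*, a rule is set aside when a more recent applicable rule has the opposite head. Four standard semantics follow this principle:

- *update answer sets*, UA (Eiter et al., 2001, henceforth EFST);
- *justified updates*, JU (Leite and Pereira, 1997);
- *dynamic stable models*, DS (Alferes et al., 2000);
- *refined dynamic stable models*, RD (Alferes et al., 2005).

All four refer to the entire history of updates. It is therefore natural to ask how much of this history must be kept, and when the choice of semantics matters.

EFST address the first question in their iterativity theorems (Theorems 6 and 7). These assert that, if conflicts inside the individual programs are suitably restricted, an initial segment may be replaced by its *update program*, a translation with auxiliary atoms. They address the second question through graph conditions (Theorem 16 and Corollary 2). Later, Slota and Leite (2013) condensed UA and JU sequences into single programs of a richer language, and Homola (2004) proved coincidence on acyclic sequences.

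We use the numbering of the arXiv version of EFST. Our corrections refer to that version only.

### 1.2 Main Contributions

All results concern finite, propositional, non-disjunctive programs.

(1) We determine how far an *arbitrary* history can be shortened without leaving its rule language and without changing the outcome of any further update. For $m\ge 4$ atoms, the exact worst-case lengths are as follows (Theorems 4–6). Here ELPs are extended and GLPs are generalized logic programs.

| | UA on ELPs | UA on GLPs | JU on GLPs | DS, RD on GLPs |
|---|---|---|---|---|
| same atoms | $1$ | $2$ | $m-1$ | $2^{m-1}+1$ |
| hidden atoms allowed | $1$ | $1$ | $1$ | $2$ |

Thus, in the setting of EFST, a different translation achieves iterativity with no hypothesis and no auxiliary atoms, at an unavoidable exponential cost in size. For DS and RD, no translation into a single GLP achieves it over any alphabet.

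(2) We give necessary and sufficient conditions on a layered dependency graph for two of the semantics to coincide on all sequences conforming to it (Theorem 2). Only three specific kinds of cycles matter.

(3) We determine what repeated nesting of update programs computes. Apart from local inconsistencies, it yields justified updates rather than update answer sets (Theorem 3). The iterativity theorems of EFST therefore need an additional hypothesis, which one of our graph conditions supplies.

### 1.3 Structure of the Paper

Section 2 fixes notation, and Section 3 characterizes models and equivalence. Section 4 treats coincidence and Section 5 iterativity. Section 6 discusses related work, and Section 7 concludes. The proof of Theorem 5 is in the appendix.

## 2 Preliminaries

Let $\mathcal A$ be a set of $m$ atoms. We treat two languages in parallel.

In an *extended logic program* (ELP), the literals of an atom $A$ are $A$ and $\neg A$. A rule $r$ has a literal as its head, or no head if it is a *constraint*. Its body $B(r)$ consists of literals and expressions $\mathit{not}\,L$. The literals form the set $\mathit{pre}(r)$ of *prerequisites*. An interpretation is a consistent set of literals.

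In a *generalized logic program* (GLP), the literals of $A$ are $A$ and the *default literal* $\mathit{not}\,A$. A rule has a literal as its head and a set of literals as its body, and $\mathit{pre}(r)=B(r)$. An interpretation contains exactly one literal of each atom.

In both languages, $\bar\ell$ is the complement of $\ell$. A rule is *on* $A$ if its head is a literal of $A$. It is *applicable* in $I$ if its body is true in $I$. Rules with complementary heads are *conflicting*.

We write $\chi_I$ for the body that is true in $I$ and in no other interpretation over $\mathcal A$. For GLPs it is $I$, and for ELPs it is $I\cup\{\mathit{not}\,L\mid L\notin I\}$.

In an *update sequence* $\mathbf P=(P_1,\dots,P_n)$, an occurrence of a rule $r$ in $P_i$ has *level* $\mathit{lev}(r)=i$. Let $\lambda_{\mathbf P}(I,\ell)$ be the highest level of a rule with head $\ell$ that is applicable in $I$, or $0$ if there is none. We write $\lambda(\ell)$ when the context is clear.

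**Definition 1.** Fix $\mathbf P$ and $I$. An applicable rule $r$ with head $\ell$ is *rejected*

- under UA, if some applicable rule of higher level with head $\bar\ell$ is not rejected;
- under JU and DS, if $\mathit{lev}(r)<\lambda(\bar\ell)$;
- under RD, if $\mathit{lev}(r)\le\lambda(\bar\ell)$.

For ELPs there are no *assumptions*. For GLPs, the assumptions are the default literals of $I$ under UA and JU, and the literals $\mathit{not}\,A$ with $\lambda(A)=0$ under DS and RD.

$I$ is a *model* of $\mathbf P$ if no constraint is applicable and $I$ is the least set that contains the assumptions and is closed under the applicable unrejected rules, each read as an inference from its prerequisites to its head.

These are the usual definitions, with the inapplicable rules omitted since they do not affect the fixpoint condition. We consider ELPs under UA and JU only. For a single ELP, both give its answer sets. For UA on GLPs we follow Slota and Leite (2017, Definition 3). This corresponds to the translation of EFST with its rules $\neg A\leftarrow\mathit{not}\,A$ placed in the first program instead of the last.

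The *update program* $\mathbf P_\lhd=P_1\lhd\dots\lhd P_n$ of a sequence of ELPs uses new atoms $A_i$ and $\mathit{rej}(r)$. It contains all constraints, the rules $L\leftarrow L_1$ and $L_i\leftarrow L_{i+1}$ for $i<n$, and, for each $r\in P_i$ with head $L$,
$$L_i\leftarrow B(r),\mathit{not}\,\mathit{rej}(r)\qquad\text{and, if } i<n,\qquad \mathit{rej}(r)\leftarrow B(r),\bar L_{i+1}.$$
Its answer sets, restricted to $\mathcal A$, are exactly the UA-models of $\mathbf P$ (EFST, Theorem 4).

**Definition 2.** Two sequences $\mathbf P$ and $\mathbf Q$ are *update equivalent* under a semantics if the concatenations $(\mathbf P,\mathbf W)$ and $(\mathbf Q,\mathbf W)$ have the same models for every sequence $\mathbf W$. Here $\mathbf W$ may be empty and may use new atoms.

## 3 Properties and Characterizations

### 3.1 Models

Fix $\mathbf P$ and $I$. An atom is *open* if, among the applicable rules on it, some rule of highest level has its head outside $I$. We call $I$ *settled* if no constraint is applicable and no atom is open. For an atom that is not open, each of its literals $\ell$ satisfies
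$$\ell\notin I\text{ and }\lambda(\ell)>0\quad\Longrightarrow\quad\bar\ell\in I\text{ and }\lambda(\bar\ell)>\lambda(\ell).\tag{1}$$

An applicable rule $r$ with head $\ell\in I$ is *live* under UA in all cases, under JU and DS if $\mathit{lev}(r)\ge\lambda(\bar\ell)$, and under RD if $\mathit{lev}(r)>\lambda(\bar\ell)$.

The *supports* of $\ell\in I$ are the sets $\mathit{pre}(r)$ for live rules $r$ with head $\ell$, together with $\emptyset$ if $\ell$ is an assumption. A nonempty set $U\subseteq I$ is *unfounded* if every support of every member of $U$ meets $U$.

**Lemma 1.** *Under each semantics, $I$ is a model iff it is settled and has no unfounded subset.*

*Proof.* Suppose an atom is open, as witnessed by a rule with head $\ell\notin I$. Under UA, JU and DS this rule is not rejected, so $I$ is not closed. Under RD, the literal $\bar\ell\in I$ is not an assumption and all applicable rules for it are rejected. Hence models are settled.

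Now let $I$ be settled. By (1), every applicable rule with head outside $I$ is rejected. It follows that the applicable unrejected rules are exactly the live ones.

If $I$ is a model, the first member of a nonempty $U\subseteq I$ to be derived has a support disjoint from $U$. Conversely, suppose there is no unfounded set. Then every member of $I$ has a support, so all assumptions lie in $I$. The least closed set $M$ is thus included in $I$, and $I\setminus M$ would be unfounded if it were nonempty. ∎

Comparing supports gives the known inclusions $\mathrm{RD}\subseteq\mathrm{DS}\subseteq\mathrm{JU}\subseteq\mathrm{UA}$ between the sets of models.

### 3.2 Update Equivalence

For GLPs under UA or JU, let $I_0$ be the set of default literals in $I$. In all other cases let $I_0=\emptyset$. For $\ell\in I$, put
$$F_{\mathbf P}(I,\ell)=\{X\mid I_0\setminus\{\ell\}\subseteq X\subseteq I\setminus\{\ell\},\ X\text{ includes a support of }\ell\}.$$
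The unfounded sets are exactly the nonempty $U\subseteq I\setminus I_0$ with $I\setminus U\notin F_{\mathbf P}(I,\ell)$ for all $\ell\in U$.

**Definition 3.** $\mathbf P$ and $\mathbf Q$ *agree at* $I$ if

1. both or neither have an applicable constraint;
2. $F_{\mathbf P}(I,\ell)=F_{\mathbf Q}(I,\ell)$ for all $\ell\in I$; and
3. they have the same open atoms, except possibly for atoms of literals $\ell\in I$ with $F_{\mathbf P}(I,\ell)=\emptyset$.

**Lemma 2.** *If $\mathbf P$ and $\mathbf Q$ agree at $I$, then for every $\mathbf W$, $I$ is a model of $(\mathbf P,\mathbf W)$ iff it is a model of $(\mathbf Q,\mathbf W)$. Sequences that agree at every $I$ are update equivalent.*

*Proof.* The supports of $\ell\in I\setminus I_0$ in $(\mathbf P,\mathbf W)$ are those given by the live rules of $\mathbf W$, together with all or none of its supports in $\mathbf P$. All of them survive if the semantics is UA or $\mathbf W$ has no applicable rule with head $\bar\ell$. Otherwise none survives. So the two extended sequences have the same unfounded sets.

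If $\mathbf W$ has an applicable rule on an atom, then $\mathbf W$ alone decides whether that atom is open. Otherwise its status is unchanged. A difference can thus remain only for some $\ell\in I$ with $F_{\mathbf P}(I,\ell)=\emptyset$ whose atom has no applicable rule in $\mathbf W$. Then $\{\ell\}$ is unfounded for both sequences. Lemma 1 gives the first claim.

Agreement at every interpretation persists when the alphabet is enlarged, which gives the second claim. ∎

**Theorem 1.** *Under JU, DS and RD, two sequences of GLPs over $\mathcal A$ are update equivalent iff they agree at every interpretation. If they are not, two further programs over $\mathcal A$ distinguish them.*

*Proof.* One direction is Lemma 2. For the other, let $\ell\in I$ and $I_0\setminus\{\ell\}\subseteq X\subseteq I\setminus\{\ell\}$, and put
$$W_1=\{\bar k\leftarrow\ \mid k\in I\setminus\{\ell\}\},\qquad W_2=\{k\leftarrow\ \mid k\in X\}\cup\{k\leftarrow\ell\mid k\in I\setminus X\}.$$
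In $(\mathbf P,W_1,W_2)$, the interpretation $I$ is settled. The members of $X$ have the support $\emptyset$. The literal $\ell$ keeps its old supports and gains $\{\ell\}$. Every other member of $I$ has only the support $\{\ell\}$. Hence $I$ is a model iff $X\in F_{\mathbf P}(I,\ell)$.

If $F_{\mathbf P}(I,\ell)\neq\emptyset$, update $\mathbf P$ instead by the facts $I\setminus\{\ell\}$. Then $I$ is a model iff the atom of $\ell$ is not open in $\mathbf P$. ∎

### 3.3 Hidden Atoms

Let $Z$ be a set of additional atoms. A sequence $\mathbf Q$ over $\mathcal A\cup Z$ *represents* $\mathbf P$ if, for every $\mathbf W$ not mentioning $Z$, deleting the literals of $Z$ from the models of $(\mathbf Q,\mathbf W)$ yields exactly the models of $(\mathbf P,\mathbf W)$.

Our constructions use *acyclically defined* hidden atoms. This means that no rule has a head $\bar z$ with $z\in Z$, and that $Z$ can be ordered so that the bodies of rules for $z$ mention only visible atoms and earlier hidden ones.

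In that case each visible interpretation $I$ has a unique extension $I^*$ that contains no $\neg z$ and contains $z$ iff some rule for $z$ is applicable. By Lemma 1, all models have this form. In $I^*$ no hidden atom is open, all applicable rules for hidden atoms are live, and all hidden default literals are assumptions.

We *unfold* a support by repeatedly replacing a hidden literal by one of its own supports. A visible literal is derivable iff it is derivable through unfolded supports, and all of $I^*$ is derivable once $I$ is. Lemmas 1 and 2 therefore hold for such sequences when supports are unfolded.

## 4 Coincidence of the Semantics

A *layered graph* $\Gamma=(H_i,E_i)_{1\le i\le n}$ consists of sets $H_i$ of literals and sets $E_i$ of pairs of literals whose first component is in $H_i$. A sequence $(P_1,\dots,P_n)$ *conforms* to $\Gamma$ if, for each rule $r\in P_i$ with head $\ell$, we have $\ell\in H_i$ and $(\ell,k)\in E_i$ for all $k\in\mathit{pre}(r)$.

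A *cycle* consists of literals $\ell_1,\dots,\ell_s$ of pairwise different atoms, where $s\ge1$, and levels $i_1,\dots,i_s$ with $(\ell_t,\ell_{t+1})\in E_{i_t}$. Here $\ell_{s+1}=\ell_1$. The literal $\ell_t$ is *contested* if $\bar\ell_t\in H_j$ for some $j<i_t$.

**Definition 4.** A cycle is

- a *revival cycle* if it has no default literal, and $\ell_t\in H_h$ and $\bar\ell_t\in H_j$ for some $t$ and $h<j<i_t$;
- a *default cycle* if it has a default literal, and all its default literals are contested;
- a *tie cycle* if all its default literals are contested, and $\ell_t,\bar\ell_t\in H_j$ for some $t$ and $j<i_t$.

**Theorem 2.** *Let $\Gamma$ be a layered graph.*

1. *For ELPs and for GLPs, UA and JU coincide on all sequences conforming to $\Gamma$ iff $\Gamma$ has no revival cycle.*
2. *For GLPs, JU and DS coincide on all such sequences iff $\Gamma$ has no default cycle.*
3. *For GLPs, DS and RD coincide on all such sequences iff $\Gamma$ has no tie cycle.*

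*Proof.* In each case, let $\sigma$ be the first semantics named and $\tau$ the second.

*If part.* Suppose $I$ is a $\sigma$-model but not a $\tau$-model of a conforming sequence. Then $I$ is settled and has a $\tau$-unfounded subset $U$. No member of $U$ is a $\tau$-assumption. So in case 1 the set $U$ has no default literal, and in the other cases every default literal $\ell\in U$ has $\lambda(\bar\ell)>0$.

Select all $\tau$-live rules with heads in $U$, except those whose head is a default literal $\ell$ and whose level is $\lambda(\bar\ell)$. Draw an edge from the head of each selected rule to each of its prerequisites in $U$, labelled by the level of the rule. Let $C$ be a strongly connected component of this graph on $U$ that no edge leaves. Since $U$ is $\tau$-unfounded, every selected rule with head in $C$ has a prerequisite in $C$.

As $C$ is not $\sigma$-unfounded, some $\ell\in C$ has a $\sigma$-support disjoint from $C$. This support does not come from a selected rule. Therefore:

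- in case 1, it comes from a rule of level less than $\lambda(\bar\ell)$;
- in case 2, $\ell$ is a default literal;
- in case 3, it comes from a rule of level $\lambda(\bar\ell)$.

In every case $\lambda(\bar\ell)>0$, so $\lambda(\ell)>\lambda(\bar\ell)$ by (1). An applicable rule for $\ell$ of level $\lambda(\ell)$ is thus selected, and gives an edge from $\ell$ into $C$. Close this edge by a shortest path back to $\ell$.

The literals of the resulting cycle lie in $I$, so their atoms differ. Its default literals are contested, by the choice of the selected rules. Taking $j=\lambda(\bar\ell)$ shows that it is of the required kind.

*Only-if part.* Take a cycle of the relevant kind. Let $\ell_1$ be the literal singled out in Definition 4, or a default literal in case 2. Form a sequence from the following rules:

- $\ell_t\leftarrow\ell_{t+1}$ at level $i_t$, for every $t$;
- in case 1, the facts $\ell_1\leftarrow$ at level $h$ and $\bar\ell_1\leftarrow$ at level $j$;
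- in case 3, both of these facts at level $j$;
- for each default literal $\ell_t$ whose complement has no fact yet, $\bar\ell_t\leftarrow$ at a level witnessing that $\ell_t$ is contested.

This sequence conforms to $\Gamma$. Let $I=\{\ell_1,\dots,\ell_s\}$, completed by default literals for GLPs. Then $I$ is settled, and the added default literals are assumptions.

Under $\sigma$, the literal $\ell_1$ has the support $\emptyset$ and the rest of the cycle follows from it, so $I$ is a model. Under $\tau$, the only support of $\ell_t$ is $\{\ell_{t+1}\}$, so the cycle is unfounded. ∎

Since the four semantics form a chain, the theorem covers every pair. In particular, $\Gamma$ forces UA and DS to coincide iff it has neither a revival cycle nor a default cycle.

**Example 1.** The sequence $\mathbf T=(\{a\leftarrow\},\{\bar a\leftarrow\},\{a\leftarrow a\})$ has a revival cycle. Its UA-models are $\{a\}$ and $\{\bar a\}$, and its only JU-model is $\{\bar a\}$. This separation is well known (cf. Slota and Leite, 2017), and it contradicts Theorem 5 of EFST. Read as a sequence of GLPs, $\mathbf T$ has no cycle through a default literal, so the condition of their Corollary 2 is not sufficient by itself.

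## 5 Iterativity

### 5.1 Nested Update Programs

In this subsection all programs are ELPs. A sequence $\mathbf R$ is *tied at* $I$ if $\lambda_{\mathbf R}(I,A)=\lambda_{\mathbf R}(I,\neg A)>0$ for some $A$. Let $\mathbf R[I]$ be the single program consisting of the constraints of $\mathbf R$ and its applicable rules whose head $L$ satisfies $\lambda_{\mathbf R}(I,L)>\lambda_{\mathbf R}(I,\bar L)$. If $\mathbf R$ is not tied at $I$, then $\mathbf R$ and $\mathbf R[I]$ have the same open atoms at $I$.

**Lemma 3.** *Let $\mathbf W$ avoid the auxiliary atoms of $\mathbf R_\lhd$. Under UA and under JU, $I$ extends to a model of $(\mathbf R_\lhd,\mathbf W)$ iff $\mathbf R$ is not tied at $I$ and $I$ is a model of $(\mathbf R[I],\mathbf W)$.*

*Proof.* Rules with auxiliary heads cannot be rejected. We may therefore regard each $\neg A_i$ as a separate atom, provided we discard extensions containing both $A_i$ and $\neg A_i$. The auxiliary atoms are then acyclically defined. With $\lambda$ computed in $\mathbf R$, we claim that
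$$L_i\in I^*\quad\text{iff}\quad i\le\lambda(L)\text{ and }\lambda(L)\ge\lambda(\bar L).$$

Let $t=\max(\lambda(L),\lambda(\bar L))$. Above level $t$ neither literal is derived. At level $t$, exactly those with an applicable rule of that level are derived, and they propagate downwards. If $\lambda(L)<t$, then $\bar L_{i+1}$ holds for all $i<t$ and blocks every applicable rule for $L$. This proves the claim.

So $I^*$ is consistent iff there is no tie. In that case $L\leftarrow L_1$ is applicable iff $\lambda(L)>\lambda(\bar L)$. No rule for such an $L$ is blocked, so $\{L_1\}$ unfolds to the prerequisite sets of all applicable rules for $L$ in $\mathbf R$. Thus $\mathbf R_\lhd$ and $\mathbf R[I]$ agree at $I$, and Lemma 2 applies. ∎

For $\mathbf P=(P_1,\dots,P_n)$, put $N_1=P_1$ and $N_{i+1}=N_i\lhd P_{i+1}$, with fresh auxiliary atoms at each step.

**Theorem 3.** *Let $\mathbf P$ be a sequence of ELPs over $\mathcal A$.*

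1. *Restricted to $\mathcal A$, the answer sets of $N_n$ are exactly the JU-models of $\mathbf P$ at which no prefix of length at least two is tied.*
2. *Let $\mathbf P=(\mathbf R,\mathbf W)$. Restricted to $\mathcal A$, every answer set of $(\mathbf R_\lhd,\mathbf W)_\lhd$ is a UA-model of $\mathbf P$ at which $\mathbf R$ is not tied. Every JU-model of $\mathbf P$ at which $\mathbf R$ is not tied arises in this way.*

*Proof.* (1) Suppose $\mathbf R$ has length two and is not tied at $J$. Its JU-live rules are exactly the rules of $\mathbf R[J]$ with heads in $J$, so $\mathbf R$ and $\mathbf R[J]$ agree at $J$. By Lemmas 2 and 3, the JU-models of $(N_{i+1},P_{i+2},\dots,P_n)$ therefore restrict exactly to those JU-models $J$ of $(N_i,P_{i+1},\dots,P_n)$ at which $(N_i,P_{i+1})$ is not tied.

For $i=1$, this condition says that $(P_1,P_2)$ is not tied. For $i\ge2$, the program $N_i$ has no conflicting rules that are both applicable in $J$, since their heads or their bodies would put complementary auxiliary literals into $J$. The condition then says that $P_{i+1}$ has no conflicting applicable rules. Given that $(P_1,\dots,P_i)$ is not tied, this holds iff $(P_1,\dots,P_{i+1})$ is not tied. The assertion follows by induction on $i$.

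(2) Suppose $\mathbf R$ is not tied at $I$. Then $I$ is settled for $\mathbf P$ iff it is settled for $(\mathbf R[I],\mathbf W)$. Every JU-support in $\mathbf P$ is a UA-support in $(\mathbf R[I],\mathbf W)$, and each of the latter is a UA-support in $\mathbf P$. Apply Lemmas 1 and 3. ∎

The sequence $\mathbf T$ of Example 1 satisfies the hypotheses of Theorems 6 and 7 of EFST vacuously, yet nesting loses its answer set $\{a\}$. Theorems 2 and 3 give the missing condition.

**Corollary 1.** *Let the sequence of ELPs $\mathbf P=(\mathbf R,\mathbf W)$ conform to a graph without revival cycles. Compare answer sets after restriction to $\mathcal A$.*

1. *$(\mathbf R_\lhd,\mathbf W)_\lhd$ and $\mathbf P_\lhd$ have the same answer sets iff $\mathbf R$ is tied at no UA-model of $\mathbf P$.*
2. *$N_n$ and $\mathbf P_\lhd$ have the same answer sets iff no prefix of length at least two is tied at a UA-model of $\mathbf P$.*

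The graph condition in part 2 cannot be weakened. For any graph with a revival cycle, the proof of Theorem 2 gives a conforming sequence that has no ties and has a UA-model which is not a JU-model.

### 5.2 Iterativity Without Conditions

These restrictions are due to the particular translation. A different one needs none of them.

**Theorem 4.** *Under UA, every sequence of ELPs over $\mathcal A$ is update equivalent to a single ELP over $\mathcal A$. For every $k\ge1$, there is a sequence with $k+2$ rules for which each such ELP has at least $2^k$ rules.*

*Proof.* Given $\mathbf P$, let $Q$ consist of

- the constraints of $\mathbf P$;
- the rule $L\leftarrow B(r),\mathit{not}\,\bar L$, for each rule $r$ of $\mathbf P$ with head $L$;
- the rule $\bar L\leftarrow\chi_I$, for each $I$ and each $L\in I$ whose atom is open at $I$ in $\mathbf P$.

Fix $I$ and an atom. If neither of its literals is in $I$, then the atom is open, in $\mathbf P$ as in $Q$, iff $\mathbf P$ has an applicable rule on it.

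If its literal $L$ is in $I$, the applicable rules for $L$ in $Q$ are the copies of those in $\mathbf P$, with the same prerequisites. The only rule for $\bar L$ that can be applicable is $\bar L\leftarrow\chi_I$, which is present iff the atom is open in $\mathbf P$. So $\mathbf P$ and $Q$ agree at $I$, and Lemma 2 applies.

For the lower bound, take
$$\mathbf P=\bigl(\{a\leftarrow,\ \neg a\leftarrow\},\ \{\neg a\leftarrow x_i,y_i\mid 1\le i\le k\}\bigr),$$
and let $Q$ be a single ELP that is update equivalent to it. Let $S$ contain exactly one atom of each pair $x_i,y_i$.

The set $I_S=S\cup\{\neg a\}$ is not a model after updating by the facts $S$. It becomes one if $\neg a\leftarrow\neg a$ is added to that update. This rule changes no unfounded set, so $a$ must be open in $Q$ at $I_S$. Hence some $r_S\in Q$ with head $a$ is applicable in $I_S$.

Suppose $r_S=r_{S'}$ with $S\ne S'$. This rule is then applicable in $I_S\cup I_{S'}$, which is therefore not a model of $Q$ updated by the facts $S\cup S'$. But it is a model of $\mathbf P$ updated by these facts, since it contains some pair $x_i,y_i$. So the $2^k$ rules $r_S$ are distinct. ∎

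Update equivalence is preserved by appending programs. An agent may therefore apply this translation after every update and still obtain the update answer sets of its full history.

### 5.3 Shortest Histories

For GLPs, the answer depends strongly on the semantics.

**Theorem 5.** *Let $m\ge4$. The least $k$ such that every sequence of GLPs over $m$ atoms is update equivalent to a sequence of at most $k$ GLPs over the same atoms is*
$$2\ \text{ under UA},\qquad m-1\ \text{ under JU},\qquad 2^{m-1}+1\ \text{ under DS and under RD}.$$

*Proof.* See Appendix A. ∎

With hidden atoms, two programs always suffice. We write $\|\mathbf P\|$ for the size of $\mathbf P$.

**Theorem 6.** *Every sequence $\mathbf P$ of $n$ ELPs or GLPs is represented by one program of the same language under UA and JU. Every sequence of $n$ GLPs is represented by two GLPs under DS and RD. Size $O(\|\mathbf P\|+nm)$ suffices in each case.*

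*For $m\ge2$, some sequence of GLPs is represented by no single GLP under DS or RD, whatever hidden atoms are used.*

*Proof.* A Boolean circuit of size $O(\|\mathbf P\|+nm)$ computes from $I$ all the statements $\lambda(\ell)\ge i$, and from these which rules are live and which atoms are open in $\mathbf P$. Express its gates by acyclically defined hidden atoms. For a condition $\varphi$ computed by the circuit, let $[\varphi]$ denote $\mathit{not}\,z$, where $z$ is a gate for the negation of $\varphi$. This tests $\varphi$ and contributes nothing to unfolded supports.

Let $C$ consist of the gate rules, the constraints of $\mathbf P$, and the rules

- $\ell\leftarrow B(r),[r\text{ is live}]$, for each rule $r$ with head $\ell$;
- $\ell\leftarrow[\ell\notin I\text{ and the atom of }\ell\text{ is open}]$, for each literal $\ell$.

Under UA and JU, $C$ has the same open atoms and unfolded supports as $\mathbf P$, so Lemma 2 applies.

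Under DS and RD, use $(C_0,C)$, where $C_0$ contains $A\leftarrow[A\notin I\text{ and }\lambda(A)>0]$ for each $A\in\mathcal A$. This preserves the assumptions in $I$.

Open atoms remain open. If $A$ is not open and its rule in $C_0$ is applicable, then by (1) the program $C$ has an applicable rule for $\mathit{not}\,A$. So no new atom becomes open.

The copies of live rules are live under DS, because they are in the last program. Under RD, the atom of a live rule is not open, so $C$ has no applicable rule conflicting with the copy, and the copy is live as well. Lemma 2 applies again.

For the last claim, take
$$\mathbf P=(\{a\leftarrow\},\{\mathit{not}\,a\leftarrow\mathit{not}\,b\}),\qquad \mathbf W=(\{b\leftarrow\},\{\mathit{not}\,b\leftarrow\mathit{not}\,a\}).$$
The interpretation $I$ in which all atoms are false is a model of $\mathbf P$. It is not a model of $(\mathbf P,\mathbf W)$, where $\{\mathit{not}\,a,\mathit{not}\,b\}$ is unfounded.

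Suppose a single GLP $Q$ represents $\mathbf P$, and let $J$ be a model of $Q$ extending $I$. Since $J$ is settled and there is only one level, no rule for $a$ is applicable. Thus $\mathit{not}\,a$ is an assumption, also in $(Q,\mathbf W)$. There $J$ is still settled, $\mathit{not}\,b$ has the support $\{\mathit{not}\,a\}$, and all other literals keep their supports. So $J$ is a model of $(Q,\mathbf W)$, a contradiction. ∎

## 6 Relations to Other Approaches

### 6.1 State Condensing

The closest work to Section 5 is that of Slota and Leite (2013; 2017). They condense UA and JU sequences into one nested or disjunctive program over the same atoms, which is then updated by dedicated operators. Their starting point is the known fact that one non-disjunctive GLP cannot suffice, because update sequences may have non-minimal models. We use the same fact for the bound $2$ in Theorem 5.

Our results keep both the rule language and the update semantics, cover DS and RD, and give matching lower bounds. These lower bounds do not apply to the richer target languages of Slota and Leite.

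Osorio and Cuevas (2007) describe the update answer sets of two ELPs without new atoms, allowing nested rule bodies. The weakening $L\leftarrow B(r),\mathit{not}\,\bar L$ used in Theorem 4 appears in their Definition 4, and pairing a weakened rule with a guarded one is an idea of Slota and Leite. Theorem 4 shows that an ordinary ELP suffices, for any number of past and future updates.

Equivalence under further updates was studied by Leite (2003) and by Eiter et al. (2005). The latter show that one further program suffices to test it under UA.

### 6.2 Graph Conditions

Homola (2004) proves coincidence of the rejection-based semantics under acyclicity, also relative to a candidate model; see also Alferes et al. (2005). Theorem 2 admits all cycles except three kinds, and shows that none of these three can be admitted. It can likewise be used for a fixed interpretation, by taking the graph of the rules applicable in it.

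Lemma 1 adapts the unfounded sets of Van Gelder et al. (1991) and their use for stable models by Saccà and Zaniolo (1990). The passage to a terminal strongly connected component is familiar from the theory of loops (Lin and Zhao, 2004).

## 7 Conclusion

For finite propositional programs, we have determined which layered graphs force the causal rejection semantics to coincide, what nested update programs compute, and how short a history can be made. For GLPs without hidden atoms, the necessary length is constant under UA, linear in the number of atoms under JU, and exponential under DS and RD.

Several questions remain. We have not determined the full trade-off between length and size. We have also not treated programs with variables, or the minimal and strictly minimal answer sets of EFST, which depend on the identity of the rejected rules.

## Appendix A: Proof of Theorem 5

The family $F(I,\ell)$ and the openness of the atom of $\ell$ depend only on the rules on that atom. For the upper bounds, we may therefore construct the rules on each atom separately, unite them level by level, and apply Lemma 2.

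### A.1 Update Answer Sets

*Upper bound.* Let $Q_1$ contain all rules of $\mathbf P$. Let $Q_2$ contain $\ell\leftarrow\chi_I$ whenever $\ell\in I$ and its atom is not open at $I$ in $\mathbf P$. Each added rule has its head among its prerequisites, so the families $F$ are unchanged.

An atom that is not open in $\mathbf P$ is not open in $(Q_1,Q_2)$, because of its rule in $Q_2$. An open atom has no applicable rule in $Q_2$, and has one with a false head in $Q_1$. So the sequences agree everywhere.

*Lower bound.* The sequence $(\{a\leftarrow\},\{\mathit{not}\,a\leftarrow\mathit{not}\,a\})$ has two models, with sets of true atoms $\emptyset$ and $\{a\}$. In a single GLP, a rule deriving $a$ in the second model would be applicable in the first, leaving $a$ open.

### A.2 Justified Updates

Fix $A$. For $y\subseteq\mathcal A\setminus\{A\}$, let $I_y$ be the interpretation whose true atoms are $y\cup\{A\}$. Deleting the default literals identifies $F_{\mathbf P}(I_y,A)$ with an upward closed family $F(y)$ of subsets of $y$. The families $F(I,\mathit{not}\,A)$ do not depend on the sequence.

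*Upper bound.* For $F(y)\neq\emptyset$, put
$$g(y)=\begin{cases}m-|y|-1&\text{if }\emptyset\in F(y),\\ m-|y|&\text{otherwise,}\end{cases}\qquad k(y)=\max\bigl(1,\min(g(y),m-2)\bigr).$$

**Claim.** Let $y\subsetneq z$, with $F(y)$ and $F(z)$ nonempty. Then $k(z)\le k(y)$. The inequality is strict if some $X\subseteq y$ lies in $F(z)\setminus F(y)$.

The first part follows from $g(z)\le m-|y|-1\le g(y)$. Given such an $X$, we have $\emptyset\notin F(y)$. We also have $X\ne y$, because $y\in F(y)$.

If $|y|\ge2$, then $2\le g(y)\le m-2$ and $g(z)<g(y)$, so $k(z)<k(y)$. Otherwise $|y|=1$ and $X=\emptyset$. Then $g(z)\le m-3$ and $k(y)=m-2\ge2$. This proves the claim.

For each $y$ with $F(y)\ne\emptyset$, place at level $k(y)$ the rule $\mathit{not}\,A\leftarrow\chi_{I_y}$ and the rules
$$A\leftarrow X,\ \{\mathit{not}\,B\mid B\in\mathcal A\setminus(y\cup\{A\})\}\qquad(X\in F(y)).\tag{2}$$
At level $m-1$, place the following rules, where openness refers to $\mathbf P$:

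- for each $I$ with $A\notin I$, the rule $A\leftarrow\chi_I$ if $A$ is open at $I$, and $\mathit{not}\,A\leftarrow\chi_I$ otherwise;
- $\mathit{not}\,A\leftarrow\chi_{I_y}$, if $F(y)=\emptyset$;
- $A\leftarrow\chi_{I_y}$, if $F(y)\ne\emptyset$ and $A$ is not open at $I_y$.

The last level ensures agreement when $A$ is false, and at $I_y$ when $F(y)=\emptyset$.

Now let $F(y)\ne\emptyset$. In the new sequence, $\lambda(I_y,\mathit{not}\,A)=k(y)$, so the rules (2) for $y$ are live. A rule (2) for $z\neq y$ and $X$ is applicable only if $X\subseteq y\subsetneq z$. By the claim, its level is at most $k(y)$, and it is live only if $X\in F(y)$. So $F(y)$ is reproduced exactly. Moreover, $A$ is open iff the rule $A\leftarrow\chi_{I_y}$ is absent from the last level, as required.

*Lower bound.* The construction above realizes any prescribed upward closed families $F(y)$. Let $b_1,\dots,b_{m-1}$ be the atoms other than $A$, and put $y_t=\{b_1,\dots,b_{m-t}\}$ for $1\le t\le m-1$.

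For $t\le m-2$, let $X_t=\{b_1\}$ if $m-t$ is even and $X_t=\{b_2\}$ otherwise. Prescribe $F(y_t)=\{X\mid X_t\subseteq X\subseteq y_t\}$, and let all other families be empty. Then $X_t\subseteq y_{t+1}$ and $X_t\notin F(y_{t+1})$.

By Theorem 1, every update equivalent sequence $\mathbf Q$ has the same families. Put $\kappa_t=\lambda_{\mathbf Q}(I_{y_t},\mathit{not}\,A)$. For $t\le m-2$, some rule $r_t$ of $\mathbf Q$ with head $A$ is live at $I_{y_t}$ and has all its positive body literals in $X_t$. This rule is also applicable in $I_{y_{t+1}}$, where it cannot be live. Hence
$$\kappa_t\le\mathit{lev}(r_t)<\kappa_{t+1}.$$
Since $\mathit{lev}(r_1)\ge1$, we obtain $\kappa_{m-1}\ge m-1$.

### A.3 Dynamic Stable Models and Their Refinement

Fix $A$, and let $y$ range over the $N=2^{m-1}$ interpretations of the other atoms. For a literal $\ell$ of $A$, put
$$\kappa(y,\ell)=\lambda_{\mathbf P}(y\cup\{\ell\},\bar\ell),\qquad c(y)=\min\bigl(\kappa(y,A),\kappa(y,\mathit{not}\,A)\bigr).$$
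We first show that
$$F_{\mathbf P}(y\cup\{\ell\},\ell)\neq\emptyset\quad\Longrightarrow\quad\kappa(y,\ell)=c(y).\tag{3}$$
If $\ell$ is an assumption, then $\kappa(y,\ell)=0$. Otherwise some live rule $r$ for $\ell$ has its body in $y$. This rule is also applicable in $y\cup\{\bar\ell\}$, so $\kappa(y,\ell)\le\mathit{lev}(r)\le\kappa(y,\bar\ell)$.

*Upper bound for RD.* Move each rule on $A$ from its level $i$ to level
$$\phi(i)=1+|\{y\mid c(y)<i\}|\le N+1.$$
The assumptions are unchanged. Since $\phi$ is nondecreasing, no rule becomes live.

Consider a rule for $\ell$ of level $i$, with body in $y$, that is live at $y\cup\{\ell\}$. By (3), $i>\kappa(y,\ell)=c(y)$. Either $c(y)=0$, or $\phi(i)>\phi(c(y))$, so the rule remains live. Thus the families $F$ are preserved. Under RD, an atom whose family is nonempty is not open, so the sequences agree.

*Upper bound for DS.* Move each rule on $A$ from its level $i$ to level
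$$\psi(i)=|\{y\mid c(y)\le i\}|\le N,$$
and delete it if $\psi(i)=0$. For each $I=y\cup\{\ell\}$, add at level $N+1$

- $\bar\ell\leftarrow\chi_I$, if $F_{\mathbf P}(I,\ell)=\emptyset$;
- $\ell\leftarrow\chi_I$, if $F_{\mathbf P}(I,\ell)\ne\emptyset$ and $A$ is not open at $I$ in $\mathbf P$.

Empty families clearly remain empty. Let $F_{\mathbf P}(I,\ell)\neq\emptyset$, so that $\kappa(y,\ell)=c(y)$ by (3).

If $c(y)=0$, then no rule was deleted and no rule for $\bar\ell$ is applicable. If $c(y)>0$, then $\psi(c(y))\ge1$, and $\psi(i)\ge\psi(c(y))$ holds iff $i\ge c(y)$. In both cases the same original rules for $\ell$ are live, and $\ell$ is an assumption iff it was one before. The rule $\ell\leftarrow\chi_I$ does not affect $F(I,\ell)$.

If $A$ was open, it remains open, because $\psi$ is nondecreasing and no applicable rule was added. Otherwise the added rule ensures that $A$ is not open. So the sequences agree.

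*Lower bound for DS and RD.* Let $y_1,\dots,y_N$ be a Gray code, that is, an enumeration in which consecutive interpretations differ on exactly one atom. Put $X_t=y_t\cap y_{t+1}$ for $t<N$, and $X_N=y_N$. Each $X_t$ is nonempty, and
$$X_s\subseteq y_t\quad\text{iff}\quad s\in\{t-1,t\}.\tag{4}$$
Define $\mathbf P$ by
$$P_{2t-1}=\{A\leftarrow y_t\},\qquad P_{2t}=\{\mathit{not}\,A\leftarrow X_t\}\qquad(1\le t\le N),$$
and let $J_t=y_t\cup\{\mathit{not}\,A\}$.

At $J_t$ we have $\lambda(A)=2t-1$. By (4), the atom $A$ is not open, and under both semantics $X_t$ is the only support of $\mathit{not}\,A$. Also by (4), $X_{t+1}\not\subseteq X_t$. Hence $X_t\notin F_{\mathbf P}(J_{t+1},\mathit{not}\,A)$ for $t<N$.

Let $\mathbf Q$ be update equivalent to $\mathbf P$, and put $\kappa_t=\lambda_{\mathbf Q}(J_t,A)$. By Theorem 1, the two sequences agree everywhere. Since $\emptyset\notin F(J_1,\mathit{not}\,A)$, the literal $\mathit{not}\,A$ is not an assumption at $J_1$, so $\kappa_1\ge1$.

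For $t<N$, some rule $r_t$ of $\mathbf Q$ with head $\mathit{not}\,A$ and body included in $X_t$ is live at $J_t$. This rule is also applicable in $J_{t+1}$, where it cannot be live. Therefore
$$\kappa_t\le\mathit{lev}(r_t)<\kappa_{t+1}\ \text{ under DS},\qquad \kappa_t<\mathit{lev}(r_t)\le\kappa_{t+1}\ \text{ under RD}.$$
In either case $\kappa_N\ge N$. Since $A$ is not open at $J_N$, property (1) gives a rule of level at least $N+1$ in $\mathbf Q$. ∎
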